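# Efficient Volatility Estimation under Time-varying Jump Activity via Modeling Sequential Biases

Claude

*Autonomous unpublished manuscript*

## Abstract

Integrated volatility is hard to estimate from $n$ high-frequency observations when the jumps have infinite variation. Existing root-$n$ estimators assume that the small jumps resemble those of stable processes whose activity indices are constant in time. Once an index moves, the available guarantee drops to a nonparametric rate, which becomes arbitrarily slow as the index approaches 2. We remove this restriction. Borrowing an idea from long-term causal inference, we treat the biases at successive frequencies as a geometric sequence whose ratio is an unknown function of a covariate, here calendar time. We construct estimators with the optimal rate and variance for finitely many random càdlàg indices bounded by any $r<2$. We also determine how fast the indices may move. With $n^{\vartheta}$ regime changes, the best convergence exponent valid for all $r<2$ is $\min\{1/2,1-\vartheta\}$ for one index and $(1-\vartheta)/2$ for two or more.

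## 1 Introduction

Separating diffusive volatility from jumps is a basic problem in high-frequency statistics. Its difficulty depends on the jump activity index. If one knows only that the index is at most $r\in(1,2)$, the minimax error is $n^{-(1-r/2)}$ up to lower-order factors [11].

Jacod and Todorov [13] recover the rate $n^{-1/2}$ by assuming stable-like small jumps and estimating the resulting bias. Their correction and its successors [5, 14, 18] need the indices to stay fixed throughout the sample. Yet moving indices are standard in the theory of stable-like processes [4], and there are methods for detecting and estimating them [19, 21]. This raises a question: can integrated volatility be estimated efficiently when jump activity varies over time? To our knowledge, this has been open even for an index that is linear in time.

We answer it with an idea of Chen et al. [7]. They assume that sequential confounding biases obey $\omega_{j+1}(x)=f(x)\omega_j(x)$, learn the covariate-specific multiplier $f(x)$ from observable biases, and use it to remove a bias that cannot be observed. Jump biases obey the same law, with $j$ the logarithmic frequency and $x$ the calendar time. A plug-in correction is first order in the error of $\hat f$. We therefore apply the estimated recurrence a logarithmic number of times, after which a small constant error in $\hat f$ is harmless. Our contributions are the following.

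- **Efficiency under Moving Indices:** We match the realized variance of the unobserved continuous part up to $o_p(n^{-1/2})$. The indices may be random, jump and cross, and the jump intensities may be asymmetric or vanish. For $r=1.8$, the guaranteed error improves from about $n^{-0.1}$ to $n^{-1/2}$.
- **Rates under Fast Variation:** With $N$ regime changes at unknown times, the error is at most $n^{-1/2}+N/n$ for one index and $\sqrt{(N+1)/n}$ for several, up to an arbitrarily small power of $n$.
- **Matching Lower Bounds:** Neither exponent can be improved for all $r<2$. One index thus tolerates almost $\sqrt n$ regime changes, whereas two indices tolerate no positive power of $n$.

## 2 Related Work

**Volatility estimation with jumps.** One line of work leaves the jumps unspecified and truncates large increments [17]. It is efficient for indices below 1 and is otherwise subject to the lower bound of Jacod and Reiss [11]. Another line models the small jumps. Jacod and Todorov [13] attain the optimal rate for one constant index, and the optimal variance for symmetric jumps or an index in $(1,3/2)$. They later allow several constant indices [14]. Amorino and Gloter [3] and Boniece et al. [5] debias truncated variations, Mies [18] treats Lévy processes with several indices, and Liu [16] studies volatility of volatility and leverage. Todorov [21] and Mies [19] allow a moving index, but their target is not the Brownian volatility. Our work differs in estimating that volatility efficiently while the indices move.

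**Modeling sequential biases.** Chen et al. [7] generalize the equal-bias assumption of Ghassami et al. [8] to a covariate-dependent multiplier. Removing a geometric error with a constant multiplier goes back to Aitken [2]. Reiß [20] and Bull [6] cancel unwanted terms by combining frequencies or time scales. We also use the two-scale ratio of Aït-Sahalia and Jacod [1] and the comparison of commuting smoothers of Goldenshluger and Lepski [9]. Our lower bound combines the matching of characteristic exponents on a band [11] with moment-matched priors [15].

## 3 Preliminaries

### 3.1 Notations, Problem Definition, Basic Assumptions

Let $X$ be an Itô semimartingale on $[0,1]$ with drift $b_t$, continuous martingale part $\int\sigma\,dW$ and jump compensator $\nu_t(dx)dt$. Put $c_t=\sigma_t^2$. The spot exponent of $X$ is
$$\Psi_t(u)=\tfrac12c_tu^2-\mathrm iub_t+\int(1-e^{\mathrm iux}+\mathrm iux1_{|x|\le1})\,\nu_t(dx).$$
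Write $\Delta=1/n$, $t_i=i\Delta$, $T_i=(t_{i-1},t_i]$, $\Delta_iX=X_{t_i}-X_{t_{i-1}}$ and $\mathbb E_{i}=\mathbb E[\,\cdot\mid\mathcal F_{t_i}]$.

**Task:** Given $X_{t_0},\dots,X_{t_n}$, estimate $\mathrm{IV}=\int_0^1c_t\,dt$.

Fix $r\in(1,2)$, $q\in[1/2,1)$, $K\ge2$ and an integer $M\ge1$. A parameter $\theta=(c,(a^{k,+},a^{k,-},\beta^k)_{k\le M})$ lies in $\Theta=[0,K]\times([0,K]^2\times[1/2,r])^M$. Define
$$\chi_\beta(u)=\int_0^1\frac{1-e^{\mathrm iux}+\mathrm iux}{x^{1+\beta}}\,dx,\qquad \psi(\theta,u)=\sum_{k=1}^M\{a^{k,+}\chi_{\beta^k}(u)+a^{k,-}\chi_{\beta^k}(-u)\}.$$

**Assumption 3.1 (Stable-like Jumps).** There are progressively measurable processes $b'_t\in[-K,K]$ and $\theta_t\in\Theta$, the latter with first coordinate $c_t$, such that
$$|\Psi_t(u)-\tfrac12c_tu^2+\mathrm iub'_t-\psi(\theta_t,u)|\le Ku^q\qquad\text{for all }u\ge1.$$

**Assumption 3.2 (Forecastability with $N$ Breaks).** There are a $\Theta$-valued process $\bar\theta$, whose path on each $T_i$ is $\mathcal F_{t_{i-1}}$-measurable, and a random set $\mathcal B\subset\{1,\dots,n\}$, such that
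$$\mathbb E|\mathcal B|\le N,\qquad \mathbb E\sum_{i\notin\mathcal B}\int_{T_i}|\theta_t-\bar\theta_t|^2dt\le K/n.$$

Assumption 3.2 holds with $N=0$ under the usual condition $\mathbb E|\theta_t-\theta_s|^2\le K|t-s|$. It also holds for every deterministic path $\theta$, however rough. Appendix A discusses both assumptions.

Let $Z_t=\int_0^tb'_sds+\int_0^t\sigma_sdW_s$ and $\mathrm{RV}=\sum_i(\Delta_iZ)^2$. Itô's formula gives $\mathbb E|\mathrm{RV}-\mathrm{IV}|\le Cn^{-1/2}$. For bounded $b'$ and $\sigma$, it is known [10, Theorem 5.4.2] that, stably in law,
$$\sqrt n(\mathrm{RV}-\mathrm{IV})\to\mathcal{MN}\Big(0,\,2\int_0^1c_t^2dt\Big).\tag{1}$$
We call an estimator *efficient* if it equals $\mathrm{RV}+o_p(n^{-1/2})$.

For a tuning constant $\delta\in(0,1/10]$, put
$$U=n^{1/2-\delta},\qquad u_j=Ue^{-j},\qquad J=\lceil1/(2\delta)\rceil,\qquad p=\max\{q,r/2,3/4\}<1.$$
Note that $(U^2\Delta)^J\le\Delta$. Constants $C$, and the meaning of "large $n$", depend only on $(r,q,K,M,\delta)$. The symbol $\lesssim$ hides such a constant and a fixed power of $\log n$. All bounds are for large $n$.

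### 3.2 Constant-Index Assumption

Let $M=1$, $a_t=a_t^++a_t^-$ and $\gamma_\beta=\int_0^\infty(1-\cos x)x^{-1-\beta}dx$. An estimator based on the characteristic function at frequency $u\le\sqrt n$ has leading bias
$$B(u)=2\int_0^1a_t\gamma_{\beta_t}u^{\beta_t-2}dt.$$
With $B_j=B(2^ju)$, the method of [13] estimates and subtracts $(B_1-B_0)^2/(B_2-2B_1+B_0)$. Even without noise, this leaves
$$B_0\cdot\frac{\operatorname{Var}(2^{\beta_t-2})}{\mathbb E(2^{\beta_t-2}-1)^2},$$
where $t$ is drawn with density proportional to the integrand of $B(u)$. The residual vanishes for a constant index. If $a_t=1$ and $\beta_t$ increases linearly to $r$, it has order $u^{r-2}/\log^3u$, which is much larger than $n^{-1/2}$.

## 4 Bias Removal under a Functional Index Assumption

**Assumption 4.1 (Functional Index).** The paths of $\beta_t=(\beta_t^1,\dots,\beta_t^M)$ are càdlàg.

Let $R_\varepsilon$ be the largest number of non-overlapping intervals $[s,s']\subset[0,1]$ with $|\beta_{s'}-\beta_s|_\infty>\varepsilon$. It is finite under Assumption 4.1.

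We first describe the bias of a single increment. Set $\gamma'_\beta=\int_0^\infty(x-\sin x)x^{-1-\beta}dx$ if $\beta\ge2-r/2$, and $\gamma'_\beta=0$ otherwise. Both $\gamma$ and $\gamma'$ are bounded on $[1/2,r]$. Define
$$z_i(u)=\sum_k\int_{T_i}\big\{(a_t^{k,+}+a_t^{k,-})\gamma_{\beta_t^k}+\mathrm i(a_t^{k,+}-a_t^{k,-})\gamma'_{\beta_t^k}\big\}u^{\beta_t^k}\,dt,$$
$$x_i(u)=\frac{u^2}2\int_{T_i}c_t\,dt,\qquad \omega_i(u)=\operatorname{Re}\big[e^{-x_i(u)}(1-e^{-z_i(u)})\big].$$

**Proposition 4.2.** *Suppose Assumptions 3.1 and 3.2 hold. Let $D_i(u)=\cos(u\Delta_iZ)-\cos(u\Delta_iX)$ and $e_i(u)=\mathbb E_{i-1}D_i(u)-\omega_i(u)$. For $1\le u\le\sqrt n$,*
$$\mathbb ED_i(u)^2\le C\Delta u^r,\qquad\sum_{i=1}^n\mathbb E|e_i(u)|\lesssim u^p+N.$$

See Appendix C for the proof.

**Remark 4.3 (The sequential law).** Along $u_0,u_1,\dots$, the contribution of time $t$ to $z_i$ is geometric with multiplier $f(t)=e^{-\beta_t}$ when $M=1$. This is the functional relation of [7]. The higher-order terms of $\omega_i$ are also geometric, and their multipliers are products of $e^{-2}$ and values of $f$. One guess of $f$ therefore locates all of them.

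For a guess $\mathbf v\in[1/2,r]^M$, let $\mathcal S(\mathbf v)$ be the list consisting of $v_1,\dots,v_M$ and the numbers
$$\max\{5/2,\ s_1+\dots+s_l\},\qquad 2\le l\le J,$$
where each summand runs through $2,v_1,\dots,v_M$. Repetitions are kept, so the length $L$ of the list does not depend on $\mathbf v$. Put
$$\Lambda=\frac2{\min\{e^{-r}-e^{-2},\,e^{-2}-e^{-5/2}\}},\qquad m=\Big\lfloor\frac{\delta\log n}{L\log\Lambda}\Big\rfloor,\qquad\varepsilon=\frac{\Lambda^{-2L/\delta}}{2J},$$
$$P_{\mathbf v}(y)=\prod_{s\in\mathcal S(\mathbf v)}\Big(\frac{y-e^{-s}}{e^{-2}-e^{-s}}\Big)^m.$$
The tolerance $\varepsilon$ does not depend on $n$. We say that $\mathbf v$ *covers* $i$ if $|\beta_t-\mathbf v|_\infty\le2\varepsilon$ throughout $T_i$.

For a polynomial $P(y)=\sum_jP_{[j]}y^j$ and a function $F$ of the frequency, write
$$\|P\|_1=\sum_j|P_{[j]}|,\qquad\langle P,F\rangle=\sum_jP_{[j]}F(u_j),\qquad g_P(x)=\frac2{U^2}\sum_jP_{[j]}(1-\cos u_jx).$$
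Finally, let $\lambda_i=\sum_k\int_{T_i}(a_t^{k,+}+a_t^{k,-})U^{\beta_t^k}dt$. Then $\lambda_i\le C\Delta U^r\le C$.

**Theorem 4.4.** *Suppose Assumption 3.1 holds, and let $P=P_{\mathbf v}$ or $P=P_{\mathbf v}P_{\mathbf v'}$.*

*(a) $\|P\|_1\le n^{2\delta}$, $\deg P\le2\delta\log n$, and $|g_P(x)-x^2|\le Cn^{2\delta}U^{2J}|x|^{2J+2}$.*

*(b) $|\langle P,\omega_i\rangle|\le Cn^{2\delta}\lambda_i$ for every $i$.*

*(c) If $\mathbf v$ covers $i$, then $|\langle P,\omega_i\rangle|\le Cn^{2\delta}\Delta U^{3/4}$.*

See Appendix D for the proof. Thus $g_P$ acts like $x^2$ on Brownian increments and removes the jump bias whenever one guess is roughly right. By (a), all frequencies used lie in $[1,U]$.

## 5 Integrated Volatility Estimation

### 5.1 Estimators

For **one index**, we learn the multiplier from the most recent jumps. Let $h(x)=\sin^{2J}(x/2)$.

- **S1.** Compute $A_i=h(u_0\Delta_iX)$ and $A'_i=h(u_1\Delta_iX)$. Split $\{1,\dots,n\}$ into consecutive blocks, closing a block as soon as its sum of the $A_i$ reaches $\log^2n$.
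- **S2.** On each completed block, compute $\hat f=\sum A'_i/\sum A_i$ and clip it to $[e^{-r},e^{-1/2}]$. Set $\hat\beta_i=-\log\hat f$ for all $i$ in the next block. On the first block, set $\hat\beta_i=1$.
- **S3.** Return $\widehat{\mathrm{IV}}=\sum_ig_{P_{\hat\beta_i}}(\Delta_iX)$.

For **several indices**, a weak component can be hidden by a strong one, so we do not estimate the indices. Choose an integer $S\ge1$. Let $\mathcal V_S$ be the compact set of sequences $\mathbf v(1),\dots,\mathbf v(n)\in[1/2,r]^M$ that change value at most $S$ times. Define
$$\widetilde{\mathrm{IV}}_S=\min_{\mathbf v\in\mathcal V_S}\ \max_{\mathbf v'\in\mathcal V_S}\ \sum_{i=1}^ng_{P_{\mathbf v(i)}P_{\mathbf v'(i)}}(\Delta_iX).$$
Either player in this game can remove the bias by following the true indices.

### 5.2 Convergence Rate Analyses

Assumptions 3.1, 3.2 and 4.1 are in force throughout this subsection. We first bound the jump intensity accumulated while the learned multiplier is wrong.

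**Lemma 5.1.** *Let $M=1$. There is a random variable $\Xi\ge0$ with $\mathbb E\Xi\le U^p+N$ such that*
$$\sum_{i:\ \hat\beta_i\text{ does not cover }i}\lambda_i\ \lesssim\ R_\varepsilon+\Xi.$$

**Theorem 5.2.** *There are random variables $\Xi_1,\Xi_2\ge0$ with the following properties.*

*(a) If $M=1$, then*
$$|\widehat{\mathrm{IV}}-\mathrm{RV}|\le n^{5\delta-1}(R_\varepsilon+\Xi_1),\qquad\mathbb E\Xi_1\le n^{p/2}+N.$$

*(b) For any $M$, on the event $\{R_\varepsilon\le S\}$,*
$$|\widetilde{\mathrm{IV}}_S-\mathrm{RV}|\le n^{5\delta-1}\Xi_2,\qquad\mathbb E\Xi_2\le n^{p/2}+N+S+S^{1/2}n^{r/4}.$$

**Theorem 5.3 (Efficiency).** *Let $X$ be a fixed process satisfying the assumptions for every $n$ with $N$ bounded. Choose $\delta<(1-p)/10$ and $S=\lceil\log n\rceil$. Then $\widetilde{\mathrm{IV}}_S$ is efficient, and so is $\widehat{\mathrm{IV}}$ when $M=1$. In particular, they satisfy (1). Moreover,*
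$$\hat Q=\frac n3\sum_i\min\{|\Delta_iX|,1/U\}^4\to\int_0^1c_t^2dt$$
*in probability, so the asymptotic variance can be estimated.*

The proofs are in Appendices E and F.

## 6 Optimality under Fast Variation

For $\vartheta\in[0,1)$, let $\mathcal M_n(M,r,q,K,\vartheta)$ be the class of models satisfying Assumptions 3.1, 3.2 and 4.1 with $N=n^\vartheta$ and
$$\mathbb ER_\epsilon\le n^\vartheta+K\epsilon^{-K}\qquad\text{for all }\epsilon\in(0,1].$$
This allows $n^\vartheta$ regime changes on top of an index path with bounded $K$-variation. Put
$$\kappa_1=1-\vartheta,\qquad\kappa_M=(1-\vartheta)/2\quad(M\ge2).$$

**Theorem 6.1.** *Let $\vartheta\in(0,1)$ and $r\ge2\vartheta$. Then, with the infimum over all estimators $\hat T$,*
$$\liminf_{n\to\infty}\ \inf_{\hat T}\ \sup_{\mathcal M_n}\ \mathbb P\big(|\hat T-\mathrm{IV}|>n^{-\kappa_M-\sqrt{2-r}}\big)\ge\tfrac12.$$

The proof is in Appendix G. Call an exponent $\rho$ *attainable* for $(M,\vartheta)$ if, for every $r<2$, $q<1$ and $K$, some estimator satisfies $\sup_{\mathcal M_n}\mathbb P(|\hat T-\mathrm{IV}|>n^{-\rho})\to0$.

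**Theorem 6.2.** *The supremum of the attainable exponents is*
$$\min\{1/2,\,1-\vartheta\}\quad\text{if }M=1,\qquad\qquad(1-\vartheta)/2\quad\text{if }M\ge2.$$
*If $M=1$ and $\vartheta<1/2$, then for small $\delta$ the estimator $\widehat{\mathrm{IV}}$ is efficient uniformly over $\mathcal M_n$.*

*Proof.* For $M=1$, Theorem 5.2(a) gives $\mathbb E|\widehat{\mathrm{IV}}-\mathrm{RV}|\le Cn^{5\delta}(n^{p/2-1}+n^{\vartheta-1})$. For $M\ge2$, take $S=\lceil n^{\vartheta+\delta}\rceil$ with $\delta<1-\vartheta$. Then $\mathbb P(R_\varepsilon>S)\le Cn^{-\delta}$, and the bound in Theorem 5.2(b) has mean at most $Cn^{6\delta-(1-\vartheta)/2}$. Since $\delta$ is arbitrarily small, Markov's inequality gives the positive claims.

Conversely, no exponent above $1/2$ is attainable even for the scale of a Brownian motion. For $\vartheta>0$, let $r\uparrow2$ in Theorem 6.1. ∎

## 7 Conclusion

Constant jump activity is not needed for efficient volatility estimation. It is enough that the biases at successive frequencies follow a geometric law whose multiplier can be followed over time to a small constant accuracy. Rapid regime changes eventually reduce the rate, and they do so much earlier with two indices than with one.

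## Appendix A: Assumption Discussion

Suppose that
$$\nu_t(dx)=\sum_k(a_t^{k,+}1_{0<x\le1}+a_t^{k,-}1_{-1\le x<0})|x|^{-1-\beta_t^k}dx+\nu'_t(dx),$$
where $\nu'_t$ is signed and $\int\min\{|x|^q,1\}|\nu'_t|(dx)$ is bounded. Then Assumption 3.1 holds with $b'_t=b_t-\int_{|x|\le1}x\,\nu'_t(dx)$, since the remainder is $\int(1-e^{\mathrm iux})\nu'_t(dx)$. This covers tempered stable jumps. It also covers indices below $1/2$, which can be raised to $1/2$ by changing $\nu'$ when $q>1/2$.

Further jumps $x'$ of finite $q$-variation may occur together with the stable-like jumps $x$, because $|e^{\mathrm iu(x+x')}-e^{\mathrm iux}|\le\min\{2,u|x'|\}$.

If $\mathbb E|\theta_t-\theta_s|^2\le K|t-s|$, Assumption 3.2 holds with $\bar\theta_t=\theta_{t_{i-1}}$ on $T_i$. Leverage and common jumps are allowed. Additional breaks at arbitrary stopping times are handled by placing their sampling intervals in $\mathcal B$. If the path of $\theta$ is $\mathcal F_0$-measurable, take $\bar\theta=\theta$.

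## Appendix B: Limitations

The estimators use upper bounds on $r$, $q$ and $M$, and assume regular sampling without microstructure noise. The results are asymptotic, the constants are very large, and we report no simulations. We give no fast algorithm for $\widetilde{\mathrm{IV}}_S$. Theorem 6.2 is sharp for the requirement that an exponent hold for every $r<2$. For one fixed $r\ge2\vartheta$, our upper and lower exponents may differ by up to $\sqrt{2-r}$. Efficiency at $M=1$, $\vartheta=1/2$ is not decided.

## Appendix C: Proof of Proposition 4.2

We have $|1-e^{\mathrm iy}+\mathrm iy|\le2\min\{y^2,|y|\}$. Hence, for fixed $s\in(1,2)$, all $\beta\le s$ and all $u\ge1$,
$$|\chi_\beta(u)|\le C_su^s,\qquad|\partial_\beta\chi_\beta(u)|\le C_su^s(1+\log u).\tag{2}$$
So $|\psi(\theta,u)|\le Cu^r$ and $|\psi(\theta,u)-\psi(\theta',u)|\lesssim u^r|\theta-\theta'|$. Also $\operatorname{Re}\psi(\theta,u)\ge0$.

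**Second moment.** Put $Y=X-Z$, $\varphi_t=c_tu^2/2-\mathrm iub'_t$ and $\psi_t=\Psi_t(u)-\varphi_t$. On $T_i$, let
$$G_t=e^{\mathrm iu(Z_t-Z_{t_{i-1}})},\qquad H_t=e^{\mathrm iu(Y_t-Y_{t_{i-1}})}.$$
By Itô's formula [12, Theorem II.2.42], the processes $G+\int G\varphi\,dt$, $H+\int H\psi\,dt$ and $GH+\int GH(\varphi+\psi)dt$ are local martingales. They are bounded, hence martingales. Therefore
$$\mathbb E|H_t-1|^2=2\operatorname{Re}(1-\mathbb EH_t)\le C\Delta u^r.\tag{3}$$
Since $D_i=\operatorname{Re}[G_{t_i}(1-H_{t_i})]$, the first claim follows.

**Conditional mean.** Let $\bar\varphi_t=\bar c_tu^2/2$ and $\bar\psi_t=\psi(\bar\theta_t,u)$. Let $\bar G_t=\exp(-\int_t^{t_i}\bar\varphi)$ and $\bar H_t=\exp(-\int_t^{t_i}\bar\psi)$. These are $\mathcal F_{t_{i-1}}$-measurable and have modulus at most 1. Integration by parts for $G\bar G$ and $GH\bar G\bar H$ gives
$$\begin{aligned}\mathbb E_{i-1}[G_{t_i}(1-H_{t_i})]={}&\bar G_{t_{i-1}}(1-\bar H_{t_{i-1}})\\&+\mathbb E_{i-1}\int_{T_i}G\bar G\big\{(H\bar H-1)(\varphi-\bar\varphi)+H\bar H(\psi-\bar\psi)\big\}dt.\end{aligned}$$
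Put $d_t=|\theta_t-\bar\theta_t|$ and $y_i=\int_{T_i}\psi(\theta_t,u)dt$. The map $z\mapsto e^{-z}$ is 1-Lipschitz on $\operatorname{Re}z\ge0$, and $|1-\bar H_t|\le C\Delta u^r$. Hence
$$\mathbb E\big|\mathbb E_{i-1}D_i-\operatorname{Re}[e^{-x_i}(1-e^{-y_i})]\big|\lesssim\mathbb E\int_{T_i}\big\{(|H_t-1|+\Delta u^r)(u^2d_t+u)+u^rd_t+u^q\big\}dt.$$
Sum over $i$. The integrand is at most $Cn$, so the intervals in $\mathcal B$ contribute at most $CN$. For the others, Cauchy–Schwarz, (3) and Assumption 3.2 give the bound
$$C\big\{(\Delta u^r)^{1/2}(u^2\Delta^{1/2}+u)+u^r\Delta^{1/2}+u^q\big\}\le Cu^p.$$
Here we used $u^2\Delta\le1$ and $r-1\le r/2$.

**Passing to pure powers.** Extending the integral defining $\chi_\beta$ to infinity gives $\operatorname{Re}\chi_\beta(u)=\gamma_\beta u^\beta+O(1)$. We also have $\operatorname{Im}\chi_\beta(u)=\gamma'_\beta u^\beta+O(u^{2-r/2})$. This follows by the same extension if $\beta\ge2-r/2$, and from (2) otherwise.

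Thus $y_i-z_i$ has real part $O(\Delta)$ and imaginary part $O(\Delta u^{2-r/2})$. On the segment from $y_i$ to $z_i$, the derivative of $\operatorname{Re}e^{-z}$ is at most 1 in the real direction, and at most $|\operatorname{Im}z|\le C\Delta u^r$ in the imaginary direction. Replacing $y_i$ by $z_i$ therefore costs at most $C(\Delta+\Delta^2u^{2+r/2})\le C\Delta u^{r/2}$ for each $i$. ∎

## Appendix D: Proof of Theorem 4.4

We use throughout the identity $\langle P,u^s\rangle=U^sP(e^{-s})$.

**(a)** Each linear factor has norm at most $\Lambda$, and $\Lambda>e$. There are at most $2Lm$ factors, and $\Lambda^{Lm}\le n^\delta$. This gives the first two bounds. Also $P(e^{-2})=1$ and $P(e^{-2l})=0$ for $2\le l\le J$. Expanding the cosine to order $2J$ gives the third.

**(b)** For $u\le U$, we have $|\omega_i(u)|\le|z_i(u)|\le C\lambda_i$.

**(c)** At $y=e^{-s}$ with $s\ge0$, the factor with root $e^{-\hat s}$ has modulus at most $\Lambda\min\{1,|s-\hat s|\}$. So if $|s-\hat s|\le2J\varepsilon$ for some $\hat s\in\mathcal S(\mathbf v)$, then
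$$|P(e^{-s})|\le n^{2\delta}(2J\varepsilon)^m\le Cn^{2\delta-2}.\tag{4}$$
For $1\le u\le U$ we have $|x_i|+|z_i|\le CU^2\Delta$. Taylor's formula gives
$$\omega_i(u)=\sum_{l\ge0,\ j\ge1,\ l+j\le J}\frac{(-1)^{l+j+1}}{l!\,j!}\operatorname{Re}[x_i(u)^lz_i(u)^j]+O(\Delta).$$
The remainder contributes at most $Cn^{2\delta}\Delta$.

The term $(l,j)$ is an integral of powers $u^s$ against a measure of total variation at most $C\Delta^{l+j}$. Each exponent $s$ is $2l$ plus $j$ values taken by the indices on $T_i$. In particular $\Delta^{l+j}U^s\le1$. Replacing these values by the corresponding coordinates of $\mathbf v$ gives a number $\hat s$ with $|s-\hat s|\le2J\varepsilon\le1/4$.

If $l+j=1$ or $\hat s\ge5/2$, then $\hat s\in\mathcal S(\mathbf v)$, and (4) bounds the contribution by $Cn^{2\delta-2}$. Otherwise $l+j\ge2$ and $s\le11/4$. The contribution is then at most $Cn^{2\delta}\Delta^2U^{11/4}\le Cn^{2\delta}\Delta U^{3/4}$. ∎

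## Appendix E: Proof of Lemma 5.1

In this proof all $o(\cdot)$ bounds are deterministic and uniform. Put $k_n=\log^2n$.

**Conditional means.** Write $h(x)=\sum_{l=1}^Jh_l(1-\cos lx)$. For $u\in\{u_0,u_1\}$,
$$h(u\Delta_iX)=h(u\Delta_iZ)+\sum_lh_lD_i(lu),\qquad\mathbb Eh(u\Delta_iZ)\le C(U^2\Delta)^J\le C\Delta.$$
Also $|\omega_i(lu)-\operatorname{Re}z_i(lu)|\le Cn^{-2\delta}\lambda_i$. The function
$$w_\beta=\sum_lh_l\gamma_\beta l^\beta=\int_0^\infty h(x)x^{-1-\beta}dx$$
is bounded above and away from zero on $[1/2,r]$. Define $\mu(dt)=(a_t^++a_t^-)w_{\beta_t}U^{\beta_t}dt$, so that $\mu(T_i)$ and $\lambda_i$ are comparable. By Proposition 4.2, there are $\eta_i\ge0$ with $\sum_i\mathbb E\eta_i\lesssim U^p+N$ and
$$|\mathbb E_{i-1}A_i-\mu(T_i)|+\Big|\mathbb E_{i-1}A'_i-\int_{T_i}e^{-\beta_t}\mu(dt)\Big|\le o(1)\mu(T_i)+\eta_i.\tag{5}$$

**Concentration.** For adapted $\xi_i\in[0,1]$ and $|s|\le1$, we have $\mathbb E_{i-1}e^{s\xi_i}\le\exp\{(s+s^2)\mathbb E_{i-1}\xi_i\}$. Apply Markov's inequality to the resulting supermartingales with $s=\pm(\log n)^{-1/2}$, and take a union bound. Outside an event $\Omega'$ of probability at most $4n^{-2}$, for $\xi\in\{A,A'\}$ and every integer interval $I$,
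$$\Big|\sum_I(\xi_i-\mathbb E_{i-1}\xi_i)\Big|\le(\log n)^{-1/2}\sum_I\mathbb E_{i-1}\xi_i+4(\log n)^{3/2}.\tag{6}$$

**Counting errors.** Work outside $\Omega'$. Identify a block $I$ with its time span, and write $\eta(I)=\sum_I\eta_i$. Every block has $\sum_IA_i\le k_n+1$. By (5) and (6), $\mu(I)\le C(k_n+\eta(I))$.

If $I$ is complete and $\eta(I)\le1$, the same bounds give
$$\mu(I)=k_n(1+o(1)),\qquad\frac{\sum_IA'_i}{\sum_IA_i}=\frac1{\mu(I)}\int_Ie^{-\beta_t}\mu(dt)+o(1).$$
So $-\log\hat f$ is within $\varepsilon$ of $[\inf_I\beta,\sup_I\beta]$. If, in addition, $\beta$ oscillates by at most $\varepsilon$ over $I$ and its successor together, then every $i$ in the successor is covered.

At most $\sum_i\eta_i$ blocks have $\eta(I)>1$. At most $2R_\varepsilon$ adjacent pairs have oscillation above $\varepsilon$, since alternate pairs are disjoint. Including the first block, the sum in the lemma is at most $Ck_n(1+R_\varepsilon+\sum_i\eta_i)$.

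On $\Omega'$ the sum is at most $Cn$. Take $\Xi$ to be $1+\sum_i\eta_i+n1_{\Omega'}$ divided by a suitable power of $\log n$. ∎

## Appendix F: Proofs of Theorems 5.2 and 5.3

**Theorem 5.2.** For any polynomials $P_1,\dots,P_n$ of the form in Theorem 4.4,
$$\begin{aligned}\sum_ig_{P_i}(\Delta_iX)-\mathrm{RV}={}&\sum_i\{g_{P_i}(\Delta_iZ)-(\Delta_iZ)^2\}+\frac2{U^2}\sum_i\langle P_i,e_i\rangle\\&+\frac2{U^2}\sum_i\langle P_i,D_i-\mathbb E_{i-1}D_i\rangle+\frac2{U^2}\sum_i\langle P_i,\omega_i\rangle.\end{aligned}\tag{7}$$
The first two sums have bounds that do not depend on the $P_i$. By Theorem 4.4(a), the first is bounded by a variable of mean at most $Cn^{2\delta-1}$. The second is at most $n^{2\delta}\sum_i\sum_{j\le2\delta\log n}|e_i(u_j)|$, whose mean is $\lesssim n^{2\delta}(U^p+N)$. We bound the other two sums below. In both parts, the claim then follows from $U^{-2}=n^{2\delta-1}$, with logarithms absorbed into $n^\delta$.

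*(a)* Here $P_i=P_{\hat\beta_i}$ is $\mathcal F_{t_{i-1}}$-measurable. The third sum is therefore a martingale, and Proposition 4.2 bounds its $L^2$ norm by $\lesssim n^{2\delta}U^{r/2}$. By Theorem 4.4(b,c) and Lemma 5.1, the fourth sum is $\lesssim n^{2\delta}(U^{3/4}+R_\varepsilon+\Xi)$ in modulus.

*(b)* For any two sequences in $\mathcal V_S$, the polynomial $P_i$ is constant on each of at most $2S+1$ intervals. These split into at most $CS\log n$ dyadic intervals. Put $\Sigma_j(I)=\sum_{i\in I}(D_i-\mathbb E_{i-1}D_i)(u_j)$. By Cauchy–Schwarz, the third sum has modulus at most
$$n^{2\delta}\sum_{j\le2\delta\log n}\Big(CS\log n\sum_{I\text{ dyadic}}\Sigma_j(I)^2\Big)^{1/2}.$$
This bound does not depend on the sequences. Its mean is $\lesssim n^{2\delta}S^{1/2}U^{r/2}$.

Let $\tau_0=0$ and $\tau_{l+1}=\inf\{t>\tau_l:|\beta_t-\beta_{\tau_l}|_\infty>2\varepsilon\}$. By right-continuity, at most $R_\varepsilon$ of the times $\tau_1,\tau_2,\dots$ lie in $[0,1]$. Set $\mathbf v^*(i)=\beta_{\tau_l}$ when $\tau_l\le t_{i-1}<\tau_{l+1}$.

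On $\{R_\varepsilon\le S\}$, this sequence belongs to $\mathcal V_S$ and covers all but at most $S$ values of $i$. If either sequence equals $\mathbf v^*$, Theorem 4.4(b,c) bounds the fourth sum by $Cn^{2\delta}(U^{3/4}+S)$. The modulus of (7) is then at most a variable $\mathcal E$ that does not depend on the other sequence. Choosing $\mathbf v=\mathbf v^*$ gives $\widetilde{\mathrm{IV}}_S\le\mathrm{RV}+\mathcal E$. Choosing $\mathbf v'=\mathbf v^*$ gives $\widetilde{\mathrm{IV}}_S\ge\mathrm{RV}-\mathcal E$. ∎

**Theorem 5.3.** The variable $R_\varepsilon$ is finite and does not depend on $n$, so $\mathbb P(R_\varepsilon\le S)\to1$. Since $5\delta-1+p/2<-1/2$ and $r/4\le p/2$, Theorem 5.2 gives efficiency.

For $\hat Q$, combine (3) with $\min\{x^2,1\}\le C\int_1^2(1-\cos sx)ds$. This gives
$$n\sum_i\mathbb E\min\{|\Delta_iY|,1/U\}^4\le CnU^{r-4}\to0.$$
Moment bounds give $\mathbb P(\max_i|\Delta_iZ|>1/U)\to0$. By Minkowski's inequality in $\ell^4$, $\hat Q$ therefore has the same limit as $\frac n3\sum_i(\Delta_iZ)^4$. For continuous $\sigma$, this limit is $\int c_t^2dt$ by the law of large numbers for power variations [10, Theorem 3.4.1]. The bounded measurable case follows by approximating $\sigma$ in $L^4(d\mathbb P\,dt)$ and using the Burkholder–Davis–Gundy and Minkowski inequalities. ∎

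## Appendix G: Proof of Theorem 6.1

We first write a Gaussian exponent, on a bounded band, as a signed combination of jump exponents.

**Lemma G.1.** *Let $w=\sqrt{(2-r)(1+r)}$, $V\ge1$ and $\zeta=\frac4{25}V^{-w}$. There are a real function $\varrho$ and an even real function $g$ with $|\varrho|\le C$ and $|g(x)|\le C|x|^{-3/2}$, where $C$ depends only on $r$, such that*
$$\zeta u^2=\int_{1/2}^r|u|^\beta\varrho(\beta)\,d\beta+\int_{\mathbb R}(1-\cos ux)g(x)\,dx\qquad\text{for }|u|\le V.$$

*Proof.* Let $a=r-1/2$. On the right half-plane slit along $(0,a]$, use the principal root to define
$$F(z)=\frac{V^{-\sqrt{z^2-a^2}}}{(3/2-z)(1+z)^2}.$$
The numerator has modulus 1 on the imaginary axis and on both sides of the slit. For $0<u\le V$, we have $|u^zF(z)|=O(|z|^{-3})$ at infinity. The only pole is at $3/2$. The residue theorem gives
$$\zeta u^{3/2}=\int_0^au^x\,\frac{\sin(\sqrt{a^2-x^2}\log V)}{\pi(3/2-x)(1+x)^2}\,dx+\frac1{2\pi}\int_{\mathbb R}u^{\mathrm iy}F(\mathrm iy)\,dy.$$
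Multiply by $u^{1/2}$. The first integral defines $\varrho$. For the second, recall that for $0<\operatorname{Re}s<2$,
$$u^s=\frac1{2\gamma_s}\int_{\mathbb R}\frac{1-\cos ux}{|x|^{1+s}}\,dx,\qquad\frac1{2\gamma_s}=\frac{\Gamma(1+s)\sin(\pi s/2)}\pi.$$
By Stirling's formula, $|1/\gamma_{1/2+\mathrm iy}|\le C(1+|y|)$. Fubini's theorem therefore applies with
$$g(x)=\frac1{4\pi}\int_{\mathbb R}\frac{F(\mathrm iy)}{\gamma_{1/2+\mathrm iy}}|x|^{-3/2-\mathrm iy}dy,$$
which is real by conjugate symmetry. ∎

It suffices to prove the theorem for $M\in\{1,2\}$. Fix a small $\delta>0$ and take $V=n^{1/2+\delta}$. Since $w\ge2-r$, we have $n\zeta\le n^{r/2}$.

**Step 1: Perturbations.** For labels $\xi\in\{2\}\cup[1/2,r]\cup\{+,-\}$, define symmetric Lévy exponents
$$\psi_2(u)=\zeta u^2,\qquad\psi_\beta(u)=|u|^\beta,\qquad\psi_\pm(u)=\int(1-\cos ux)g_\pm(x)dx,$$
where $g_\pm$ are the positive and negative parts of $g$. Their Lévy measures $\nu_\xi$ have density at most $C|x|^{-1-r}$ on $[-1,1]$ and mass at most $C$ elsewhere. Let $\mathcal A_\xi$ be their generators. The signed measure $\mu=\delta_2-\varrho(\beta)d\beta-\delta_++\delta_-$ has total variation in $[3,C]$. By Lemma G.1,
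$$\int\psi_\xi(u)\,\mu(d\xi)=0\qquad\text{for }|u|\le V.\tag{8}$$

**Step 2: Models.** For $M=1$, the base process is a standard Brownian motion and $\alpha=n^{\vartheta-r/2-\delta}$. For $M=2$, the base process also contains independent symmetric jumps with Lévy measure $\nu^0(dx)=|x|^{-1-r}1_{|x|\le1}dx$, and $\alpha=n^{\vartheta/2-r/4-\delta}$. In both cases $\alpha\le n^{-\delta}$.

Form $N_0=\lfloor n/\ell\rfloor\le n^\vartheta$ cells of $\ell=\lceil n^{1-\vartheta}\rceil$ consecutive increments. In each cell, choose a strength $s\in[0,1]$ and a label $\xi$, and add an independent Lévy process with exponent $s\alpha\psi_\xi$. Leftover increments are unperturbed.

Each such model has deterministic parameters with at most $N_0$ changes. Its remainder in Assumption 3.1 is at most $C\alpha u^{1/2}$. It therefore belongs to $\mathcal M_n$ for large $n$.

**Step 3: Smoothness in the strength.** Let $f_{s,\xi}$ be the joint density of the increments in a cell. Let $\mathcal L_\xi=\alpha\Delta\sum_{l=1}^\ell\mathcal A_\xi^{(l)}$, where the $l$th term acts on coordinate $l$. Then $\partial_s^jf_{s,\xi}=\mathcal L_\xi^jf_{s,\xi}$ in $L^1$. Put $k=\lceil2/\delta\rceil$, and let $f^0$ be the density of the base process at time $\Delta/k$. We claim that
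$$\|\mathcal L_\xi(f^0)^{\otimes\ell}\|_1\le Cn^{-\delta}.\tag{9}$$
Generators commute with convolution, and convolution with a probability law contracts total variation. When bounding any part of the generator, we may therefore replace $f^0$ by any of its convolution factors. Let $\phi$ be the $N(0,\Delta/k)$ density.

For $M=1$, symmetry of $\nu_\xi$ gives
$$\|\mathcal A_\xi\phi\|_1\le C\Big(n\zeta+\int\min\{nx^2,1\}\nu_\xi(dx)\Big)\le Cn^{r/2}.$$
Multiplying by $\alpha\Delta\ell$ proves (9).

For $M=2$, we use the following consequence of independence. If a generator $\mathcal A$ and a law $\pi$ satisfy $\mathcal A\pi=\varsigma\pi$, then $\varsigma$ has mean zero and
$$\Big\|\sum_l\mathcal A^{(l)}\pi^{\otimes\ell}\Big\|_1\le\sqrt\ell\,\|\varsigma\|_{L^2(\pi)}.$$
Split $\mathcal A_\xi$ into three parts.

- For the Gaussian part and the jumps $|x|\le\sqrt\Delta$, take $\pi=\phi$. We have $\|\phi''(\cdot+y)/\phi\|_{L^2(\phi)}\le Cn$ for $|y|\le\sqrt\Delta$. Taylor's formula then gives $\|\varsigma\|\le Cn^{r/2}\le Cn^{1/2+r/4}$.
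- For $\sqrt\Delta<|x|\le1$, let $\pi$ be the law of the sum of the base jumps in this range up to time $\Delta/k$. By the Mecke formula for Poisson processes, $\varsigma$ is $k/\Delta$ times the conditional mean, given that sum, of the compensated sum of $d\nu_\xi/d\nu^0$ over these jumps. As this density is bounded, $\|\varsigma\|^2\le Cn\,\nu^0(|x|>\sqrt\Delta)\le Cn^{1+r/2}$.
- The jumps $|x|>1$ give an operator of norm at most $C$ on $L^1$.

The left side of (9) is thus at most $C\alpha\Delta(\sqrt\ell\,n^{1/2+r/4}+\ell)\le Cn^{-\delta}$, as claimed.

The density $f_{s,\xi}$ has $k$ convolution factors equal to $(f^0)^{\otimes\ell}$. Applying one generator to each gives
$$\|\partial_s^kf_{s,\xi}\|_1\le(Cn^{-\delta})^k\le Cn^{-2}.\tag{10}$$

**Step 4: Two priors.** By the Vandermonde determinant, there is a signed measure $\tau$ on $\{0,1/k,\dots,(k-1)/k\}$ with $\int s^j\,d\tau=1_{j=1}$ for $0\le j<k$. The product $\tau\otimes\mu$ has total mass zero. It therefore equals $c_*(\pi_1-\pi_0)$ for probability measures $\pi_0,\pi_1$, with $1/C\le c_*\le C$.

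Let $\mathcal A=\int\mathcal A_\xi\,\mu(d\xi)$, and let $\phi_\Delta$ be the $N(0,\Delta)$ density. Taylor's formula in $s$ and (10) give
$$\Big\|\int f_{s,\xi}\,d(\pi_1-\pi_0)\Big\|_1\le C\|\mathcal A\phi_\Delta\|_1+Cn^{-2}.$$
Let $\iota$ be a smooth cutoff supported in $[-1,1]$ and equal to 1 on $[-1/2,1/2]$. By (8), $\mathcal A\phi_\Delta=\mathcal A\tilde\phi$, where $\tilde\phi$ has Fourier transform $e^{-u^2/(2n)}(1-\iota(u/V))$. After rescaling $u$ by $\sqrt n$, every Schwartz seminorm of this transform decays faster than any power of $n$, because $V/\sqrt n=n^\delta$. Hence
$$\|\mathcal A\tilde\phi\|_1\le C(\|\tilde\phi\|_1+\|\tilde\phi''\|_1)\le Cn^{-2}.$$
Now draw the cell parameters independently, either all from $\pi_0$ or all from $\pi_1$. The two resulting laws of the data are within total variation $CN_0n^{-2}\to0$.

**Step 5: Separation.** In these models,
$$\mathrm{IV}=1+2\alpha\zeta\,\ell\Delta\sum_{\text{cells}}s\,1_{\xi=2}.$$
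Its means under the two priors differ by $d=2\alpha\zeta N_0\ell\Delta/c_*$, which has order $\alpha\zeta$. Its standard deviations are $O(d/\sqrt{N_0})=o(d)$.

Compare any estimator with the midpoint of the two means. The two error probabilities of this test sum to at least $1-o(1)$. So under some model in $\mathcal M_n$, the estimator misses $\mathrm{IV}$ by more than $d/3$ with probability at least $1/2-o(1)$.

Finally, $\alpha\ge n^{-\kappa_M-\delta}$, the number $\zeta$ has order $n^{-w(1/2+\delta)}$, and $w/2<\sqrt{2-r}$. For small $\delta$ and large $n$, it follows that $d/3>n^{-\kappa_M-\sqrt{2-r}}$. ∎
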